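\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}
\newcommand{\eps}{\varepsilon}
\newcommand{\R}{\mathbb R}
\newcommand{\Z}{\mathbb Z}

\title{On the Odds of Catastrophe in Shallow Universal Approximators}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Call an input of a ReLU network catastrophic if it lies within distance $\delta$ of a boundary between linear regions. Yao asserts that the remaining, safe inputs occupy a volume that decays exponentially as the network grows. We ask how large this volume can be in a network designed to maximize it while approximating a given target. We answer this, up to logarithmic factors, for one hidden layer and a random target of smoothness $0<s\le2$ on $[0,1]^d$, $d\ge2$. At accuracy $\eps$, the least possible catastrophe density $\rho$ satisfies
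\[
\frac{\rho}{1-\rho}\approx N\delta,\qquad N=\eps^{-d/s},
\]
until $\delta$ reaches $\eps^{1/s}$, after which no input is safe. The width is unrestricted, and the size of the weights enters only through its logarithm. The proof has three parts.
\begin{enumerate}
\item \textbf{Analytic Necessity:} Accuracy forces a boundary near most hyperplanes, in every part of the domain.
\item \textbf{Geometric Necessity:} Such boundaries leave a safe volume of at most about $1/(N\delta)$.
\item \textbf{Arithmetic Sufficiency:} One network, with neurons on a lattice, attains this volume for all $\delta$ at once.
\end{enumerate}
Catastrophes therefore do fill the input space, but the optimal safe volume decays only by a power law.
\end{abstract}

\section{Introduction}

In Section 5 of \cite{yao}, Yao measures the catastrophe density $\rho$ of a ReLU network by the volume of inputs near its activation boundaries. That section states, without proof, that $1-\rho$ is exponentially small in the number of neurons. This is what happens for $N$ independent, well-spread random hyperplanes, which leave an expected safe volume of at most $e^{-cN\delta}$. It cannot hold for every network, because all the neurons may sit in one thin slab.

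A network of that kind approximates very little. The natural question is therefore: \emph{among all networks that approximate a given target, how small can the catastrophe density be?} Counting neurons does not settle this. Neighborhoods of distinct hyperplanes can overlap heavily, and a designer with unlimited width can try to exploit the overlap.

We determine the optimum for one hidden layer. The argument has three pillars.
\begin{enumerate}
\item \textbf{Pillar 1: Forced Boundaries.} A finite difference of hyperplane averages detects the target but is almost blind to every neuron whose boundary is not close to the hyperplane being tested.
\item \textbf{Pillar 2: Little Room Between Boundaries.} A set of large volume cannot avoid well-spread hyperplanes unless it is concentrated. We remove concentration by passing to an extremal cube.
\item \textbf{Pillar 3: The Lattice Network.} We approximate the target using integer hyperplanes whose last coefficient is a power of two. Near rational points these hyperplanes coincide in large groups and leave gaps.
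\end{enumerate}

\section{Related Work}

Hanin and Rolnick \cite{hr} proved that at initialization the mean distance from an input to the nearest boundary is at least of order the reciprocal of the number of neurons. They observed the same order in experiments after training. \"Ozkan and Hirsch \cite{oh} computed the leading term of the expected boundary measure of Gaussian networks. Training methods that enlarge the distance appear in \cite{cah,laj}. In approximation theory, about $\eps^{-d/s}$ neurons are necessary and sufficient for targets of smoothness $s\le2$; see \cite{msx} and its references. These results concern random networks, algorithms, or width. We know of no earlier determination of the best distribution of this distance over all accurate networks.

Several of our tools are borrowed. The Radon transform is standard for shallow networks \cite{owss,msx}, and Wang \cite{wang} uses the localization of a neuron in Radon space to bound width from below. Cutoffs made by repeated convolution are classical \cite[\S1.3]{hor}. Pillar 2 adapts the high--low method of Roth and of Guth, Solomon and Wang \cite{gsw}, together with an extremal choice of box as in Cohen, Pohoata and Zakharov \cite{cpz}. Lattice lines meeting at rational points give the sharp examples for heavily covered points in \cite{gsw,fgr}; we use the gaps between those points. Our frequency grid is a dyadic variant of the linogram \cite{eh}. Section 4 uses C\'ordoba's $L^2$ argument \cite{cor} and a standard count of sign patterns.

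\section{The Catastrophe Odds Theorem}

\subsection{Networks, Catastrophes, and Generic Targets}

Fix $d\ge2$ and $0<s\le2$. Let $\Omega=[0,1]^d$, let $\|\cdot\|$ be the supremum norm on $\Omega$, and let $|S|$ denote the volume of a set $S$. A \emph{shallow network} is a finite sum
\[
g(x)=\text{affine function}+\sum_i c_i\,(w_i\cdot x-t_i)_+ ,
\]
with $|w_i|=1$, $c_i\ne0$, and distinct hyperplanes $w_i\cdot x=t_i$, called its \emph{boundaries}. Its \emph{weight} is $\sum_i|c_i|$. Any ReLU network with one hidden layer takes this form after normalizing and merging neurons. Merging does not increase the weight.

The \emph{safe set} $S_\delta(g)$ consists of the $x\in\Omega$ such that $g$ is affine on the open ball $B(x,\delta)$. For a shallow network, this means that $x$ is at distance at least $\delta$ from every boundary. The \emph{catastrophe density} is $\rho_\delta(g)=1-|S_\delta(g)|$.

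Fix $\beta\in C_c^\infty((-1,1)^d)$ with $\beta\ge0$ and $\sum_{n\in\Z^d}\beta(x-n)=1$. Our generic target is the random series
\[
f=\sum_{j\ge1}f_j,\qquad
f_j=\alpha_j\sum_{n\in\{0,\dots,2^j\}^d}\sigma_{j,n}\beta_{j,n},\qquad
\alpha_j=j^{-2}2^{-js},
\]
where $\beta_{j,n}(x)=\beta(2^jx-n)$ and the $\sigma_{j,n}$ are independent uniform signs. Its H\"older $C^s$ norm is bounded uniformly in the signs. Constants $c,C>0$ depend only on $d,s,\beta$ and may change from line to line. Throughout, $N=\eps^{-d/s}$.

\begin{theorem}[Catastrophe Odds Theorem]\label{main}
Almost surely, the following hold for all sufficiently small $\eps$.
\begin{enumerate}
\item[(a)] Let $1\le M\le\exp(\eps^{-c})$ and $\Lambda=\log(M/\eps)$. Every shallow network $g$ of any width, with weight at most $M$ and $\|f-g\|\le\eps$, satisfies
\[
\frac{\rho_\delta(g)}{1-\rho_\delta(g)}\ge\Lambda^{-C}N\delta
\qquad\text{for }0<\delta\le\eps^{1/s}.
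\]
Moreover, $S_\delta(g)$ is empty for $\delta\ge\Lambda^C\eps^{1/s}$.
\item[(b)] Let $\Lambda=\log(1/\eps)$. There is a shallow network $g$ with width at most $\Lambda^CN$, weight at most $\eps^{-C}$ and $\|f-g\|\le\eps$, such that
\[
\frac{\rho_\delta(g)}{1-\rho_\delta(g)}\le\Lambda^{C}N\delta
\qquad\text{for all }0<\delta\le\Lambda^{-C}\eps^{1/s}.
\]
\end{enumerate}
\end{theorem}

We write $x=(y,z)\in\R^{d-1}\times\R$. For $p=(a,b)\in\R^{d-1}\times\R$, let $H_p$ be the hyperplane $z=a\cdot y+b$. Put $e(u)=\exp(2\pi\sqrt{-1}\,u)$ and $\widehat F(\xi)=\int F(x)e(-\xi\cdot x)\,dx$.

For compactly supported $F\in L^2(\R^d)$, let $\mathcal RF(a,b)=\int F(y,a\cdot y+b)\,dy$. Its Fourier transform in $b$ is $\widehat F(-\zeta a,\zeta)$. Plancherel's theorem and the change of variables $a\mapsto-\zeta a$ give
\begin{equation}\label{radon}
\|\omega*\mathcal RF\|_{L^2(\R^d)}^2\le
\Big(\sup_{\zeta\ne0}|\zeta|^{1-d}|\widehat\omega(\zeta)|^2\Big)\|F\|_{L^2}^2
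\end{equation}
for every finite signed measure $\omega$ on $\R$, where the convolution is in $b$.

\subsection{The Analytic Proof: Forced Boundaries}

A \emph{window} is a closed dyadic cube $Q\subset\Omega$, of side $\ell$, that is at distance at least $4\ell$ from both faces of $\Omega$ along some coordinate axis. Fix one such axis for each window. In \emph{window coordinates} we make that axis the $z$-axis, then translate and dilate so that $Q=[0,1]^d$. Function values are not rescaled. The box $Q^*=[0,1]^{d-1}\times[-4,5]$ then lies in the domain. We test the hyperplanes with parameters in
\[
P=[-1/d,1/d]^{d-1}\times[-2,3].
\]
Over the base $[0,1]^{d-1}$, these hyperplanes and their vertical translates by at most $1$ lie in $Q^*$.

For $\eps$ and $M$ as in Theorem \ref{main}(a), put
\[
k=\lceil(1+d/s)\log_2(M/\eps)\rceil,\qquad
j=\max\{i:\alpha_i\ge k^{d+3}\eps\},\qquad
\ell_0=2k^42^{-j}.
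\]
Since $k\le C\eps^{-c}$, the index $j$ exists when $c$ and $\eps$ are small. We have $k\to\infty$ as $\eps\to0$, and
\begin{equation}\label{scales}
j\le k,\qquad \eps^{1/s}\le2^{-j}\le\ell_0\le k^C\eps^{1/s},\qquad M2^{-k}\le\eps^{1+d/s}.
\end{equation}

\begin{theorem}[Forced Boundaries]\label{forced}
Almost surely, the following holds for all small $\eps$, all $g$ as in Theorem \ref{main}(a), and all windows of side $\ell\ge\ell_0$. Put $r=\ell_0/(2\ell)$. In window coordinates, let $E$ be the set of $p\in P$ for which $g$ has no boundary $H_{p'}$ with $|p-p'|_\infty\le r$. Then $|E|\le2k^{-2}$.
\end{theorem}

\begin{proof}
Put $h=2^{-j}/\ell$ and $\tau=4h$, so that $r=k^4h\le1/2$. Let $Y$ be the average of $k$ independent uniform points $U_1,\dots,U_k$ of $[0,1]^{d-1}$. Its density $G$ is at most $k^{d-1}$. Define
\[
TF(a,b)=\int G(y)F(y,a\cdot y+b)\,dy,\qquad
DF(a,b)=2^{-k}\sum_{i=0}^k(-1)^i\binom ki TF(a,b+i\tau).
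\]
For $(a,b)\in P$ we evaluate $D$ at the offsets $b_l=b+l(k+1)\tau$, $0\le l<k^2$. All shifts involved are at most $8k^3h<r$, so only values in $Q^*$ are used.

\medskip\noindent\textbf{1. Distant neurons are invisible.}
Let $p=(a,b)\in E$, and let $\phi$ be a neuron of $g$ without its coefficient $c_i$. Its gradient in window coordinates has length at most $1$. If its boundary is vertical, then $T\phi$ does not depend on $b$, so $D\phi=0$. Otherwise $\phi$ is an affine function plus a multiple, of size at most $1$, of $(z-a'\cdot y-b')_+$. Since $D$ annihilates affine functions, it suffices to bound the $k$th difference of
\[
u\longmapsto\mathbb E\big((a-a')\cdot Y+u-b'\big)_+ .
\]

Suppose $|a-a'|_\infty<2k\tau$. Since $p\in E$, we have $|b-b'|>r>2dk\tau+8k^3h$. The argument of the positive part then has one sign at all points used, and the difference vanishes.

Suppose instead $|a-a'|_\infty\ge2k\tau$. The function is a translate of $(\cdot)_+*\mu^{*k}$, where $\mu$ is the law of $(a'-a)\cdot U_1/k$. One convolution factor of $\mu$ is uniform on an interval of length at least $2\tau$. Hence the step-$\tau$ difference of $\mu$ has total variation norm at most $1$. Apply $k-2$ differences to separate copies of $\mu$, and the other two to $(\cdot)_+$, whose second difference is bounded by $\tau$. This gives $|D\phi|\le2^{-k}\tau\le2^{-k}$. Summing over neurons,
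\begin{equation}\label{blind}
|Dg(a,b_l)|\le M2^{-k}\le\eps^{1+d/s}\qquad(p\in E,\ 0\le l<k^2).
\end{equation}

\medskip\noindent\textbf{2. The target is visible.}
Fix $p\in P$ and condition on all signs outside level $j$. On the support of one bump $\beta_{j,n}$, the function $z-a\cdot y$ varies by less than $\tau$. Each bump therefore meets at most one of the hyperplanes $H_{(a,b+i\tau)}$, $i\in\Z$. So the variables $X_l=Df_j(a,b_l)$ use disjoint sets of signs and are independent.

For $i=\lfloor k/2\rfloor$ we have $2^{-k}\binom ki\ge1/(k+1)$. The numbers $T\beta_{j,n}(a,b_l+i\tau)$ sum to $1$ over $n$, and at most $Ch^{1-d}$ of them are nonzero. By Cauchy--Schwarz,
\[
\mathbb EX_l^2\ge4\theta^2,\qquad\text{where }\theta=c\,\alpha_jh^{(d-1)/2}/k .
\]
A weighted sum of independent signs satisfies $\mathbb EX^4\le3(\mathbb EX^2)^2$. The Paley--Zygmund inequality gives $\mathbb P(|X_l|\ge\theta)\ge3/16$. By symmetry, $\mathbb P(|u+X_l|\ge\theta)\ge3/32$ for any fixed $u$. Thus $p$ belongs to
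\[
E_0=\{p\in P:\ \max_l|Df(a,b_l)|<\theta\}
\]
with probability at most $(29/32)^{k^2}$. Fubini's theorem and Markov's inequality give
\[
\mathbb P(|E_0|>k^{-2})\le Ck^2(29/32)^{k^2}.
\]
The set $E_0$ depends only on $f$, $k$, $j$ and the window. For each $k$, there are at most $Ck2^{dk}$ choices of $j\le k$ and of a window of side at least $2k^42^{-j}$. By Borel--Cantelli, almost surely $|E_0|\le k^{-2}$ for all these choices once $k$ is large.

\medskip\noindent\textbf{3. A small error cannot explain the difference.}
Let $F=(f-g)\mathbf 1_{Q^*}$. The multiplier of the normalized $k$th difference has modulus $|\sin\pi\tau\zeta|^k$, and $|\sin\pi\tau\zeta|^{2k}\le|\pi\tau\zeta|^{d-1}$. Applying \eqref{radon} to $GF$ gives
\[
\int_{\R^d}|DF|^2\le Ch^{d-1}k^{d-1}\eps^2 .
\]
By \eqref{scales} and the choice of $j$, we have $\theta\ge2\eps^{1+d/s}$. For $p\in E\setminus E_0$, \eqref{blind} therefore gives $\sum_l|DF(a,b_l)|^2\ge\theta^2/4$. Integrating over $p$,
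\[
|E\setminus E_0|\le C\theta^{-2}k^{d+1}h^{d-1}\eps^2
\le Ck^{d+3}\eps^2/\alpha_j^2\le Ck^{-d-3}\le k^{-2}.\qedhere
\]
\end{proof}

\subsection{The Geometric Proof: Little Room Between Boundaries}

\begin{theorem}[Avoidance Bound]\label{avoid}
Let $0<\delta\le r\le1/2$, and let $\mathcal N\subset\R^d$ be finite. Suppose that the set $E=\{p\in P:\operatorname{dist}_\infty(p,\mathcal N)>r\}$ has $|E|\le c/\log(1/r)$. Let $S\subset[0,1]^d$ be measurable and at distance at least $\delta$ from every $H_{p'}$, $p'\in\mathcal N$. Suppose also that
\begin{equation}\label{spread}
|S\cap Q'|\le\operatorname{side}(Q')\,|S|\quad\text{for every dyadic cube }Q'\subset[0,1]^d.
\end{equation}
Then $|S|\le Cr^d/\delta$.
\end{theorem}

\begin{proof}
Let $A\ge2d$ be a constant to be chosen. Only constants written $C_A$ depend on it. We may assume $r\le1/(2A)$, since otherwise $r^d/\delta\ge(2A)^{1-d}$. Choose $R\in[Ar,2Ar)$ with $R/\delta$ a power of two. Let $\mathcal N'$ be a maximal subset of $\mathcal N$ that is $r$-separated in the maximum norm.

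Fix a real $\kappa\in C_c^\infty((-1,1))$ with integral $1$ and vanishing moments of orders $1,\dots,d$. Write $\kappa_t(u)=t^{-1}\kappa(u/t)$ and
\[
V_t(a,b)=\int_S\kappa_t(z-a\cdot y-b)\,dx .
\]
Vertical distance is at least Euclidean distance, so $V_\delta=0$ on $\mathcal N$.

\medskip\noindent\textbf{1. Coarse averages are small at the boundaries.}
Put $Z_t=V_{2t}-V_t$ and $\varphi=\kappa_2-\kappa$. For a multi-index $\gamma=(\gamma',\gamma_d)$,
\[
t^{|\gamma|}\partial^\gamma Z_t(a,b)
=\pm\int_S y^{\gamma'}\big(\varphi^{(|\gamma|)}\big)_t(z-a\cdot y-b)\,dx .
\]
The function $\widehat\varphi$ decays rapidly and vanishes to order $d+1$ at $0$. Hence \eqref{radon} gives $\|t^{|\gamma|}\partial^\gamma Z_t\|_{L^2}^2\le Ct^{d-1}|S|$ for $|\gamma|\le d$. For $t\le R$, the cubes of side $t$ centered on $\mathcal N'$ overlap at most $C_A$ times. Sobolev's inequality on these cubes yields
\[
\sum_{p'\in\mathcal N'}|Z_t(p')|^2
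\le C_At^{-d}\sum_{|\gamma|\le d}\|t^{|\gamma|}\partial^\gamma Z_t\|_{L^2}^2
\le C_A|S|/t .
\]
The triangle inequality in $\ell^2(\mathcal N')$, summed over $t=\delta,2\delta,\dots,R/2$, gives
\begin{equation}\label{highlow}
\sum_{p'\in\mathcal N'}|V_R(p')|^2\le C_A|S|/\delta .
\end{equation}

\medskip\noindent\textbf{2. Coarse averages do not concentrate.}
Let $v(p)=R^{-1}|\{x\in S:|z-a\cdot y-b|\le2R\}|$. Then $|V_R|\le Cv$ and $\int_Pv\le C|S|$.

The parameters $p\in P$ whose slab contains two given points $x,x'$ have volume at most $CR^2/(R+|x-x'|)$. Indeed, for each $a$, the offset $b$ lies in an interval of length $4R$. If $|x-x'|\ge8R$, the condition $|z-z'-a\cdot(y-y')|\le4R$ also forces $|y-y'|\ge|x-x'|/4$, and so confines $a$ to a slab of width $CR/|x-x'|$.

By \eqref{spread}, a ball of radius $u$ contains at most $Cu|S|$ of the volume of $S$. Summing over dyadic distances,
\[
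\int_Pv^2\le C\iint_{S\times S}\frac{dx\,dx'}{R+|x-x'|}\le C|S|^2\log(1/r).
\]

\medskip\noindent\textbf{3. Comparison with the mean.}
Since $R\le1$, integration in $b$ gives $\int_PV_R=(2/d)^{d-1}|S|$. Assign to each $p\in P\setminus E$ a nearest point $p'\in\mathcal N'$, so that $|p-p'|_\infty\le2r$. Replacing $p$ by $p'$ changes the argument of $\kappa_R$ by at most $2dr\le R$. Hence $|V_R(p)-V_R(p')|\le Cv(p)/A$. Each $p'$ is assigned to a set of volume at most $(4r)^d$. Cauchy--Schwarz, Step 2 and \eqref{highlow} now give
\[
(2/d)^{d-1}|S|\le C\big(|E|\log(1/r)\big)^{1/2}|S|+\frac CA|S|
+C_A\big(r^d|S|/\delta\big)^{1/2}.
\]
Choose $A$ large and $c$ small, so that the first two terms total at most half of the left side. The result follows.
\end{proof}

\begin{proof}[Proof of Theorem \ref{main}(a)]
\textbf{1. The safe volume.}
Let $\delta\le\eps^{1/s}$ and $S=S_\delta(g)$, and assume $|S|>0$. Windows cover $\Omega$ apart from its vertices. The parent of a maximal window of side $\ell$ is not a window, so it lies within $C\ell$ of a vertex. There are thus at most $C$ maximal windows of each size, and the sum of all their sides is at most $C$. Consequently
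\[
|S|\le C\Theta,\qquad \Theta=\max_{\text{windows }Q}\frac{|S\cap Q|}{\operatorname{side}(Q)}.
\]
The maximum exists because the ratio is at most $\operatorname{side}(Q)^{d-1}$. Let $Q$ attain it, with side $\ell$.

If $\ell<\ell_0$, then $\Theta\le\ell_0^{d-1}\le\ell_0^d/\delta$. Otherwise pass to window coordinates. Dyadic subcubes of $Q$ are windows, so the image of $S\cap Q$ satisfies \eqref{spread}. For $r=\ell_0/(2\ell)$, \eqref{scales} gives $\delta/\ell\le r$ and $\log(1/r)\le k$. Theorem \ref{forced} therefore allows us to apply Theorem \ref{avoid}, which gives $|S\cap Q|/\ell^d\le Cr^d\ell/\delta$. Again $\Theta\le C\ell_0^d/\delta$. By \eqref{scales},
\begin{equation}\label{tail}
1-\rho_\delta(g)\le\frac{\delta_0}{2\delta}\quad\text{for }\delta\le\eps^{1/s},
\qquad\text{where }\delta_0=k^C/N .
\end{equation}
If the constant $c$ in the bound on $M$ is small, then $\delta_0\le\eps^{1/s}$. For $\delta_0\le\delta\le\eps^{1/s}$, the odds are at least $\delta/\delta_0$, as required.

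\medskip\noindent\textbf{2. Smaller radii.}
For every shallow network and all $0<\delta\le\delta'$,
\begin{equation}\label{double}
\rho_{\delta'}\le d\,(\delta'/\delta)\,\rho_\delta+4d^{3/2}\delta' .
\end{equation}
To see this, sort the boundaries into $d$ groups by a coordinate in which the unit normal has modulus at least $d^{-1/2}$. On a line parallel to that axis, each $\delta$-slab in the group is an interval of half-length at most $\sqrt d\,\delta$. The $\delta'$-slab is its concentric dilate by $\delta'/\delta$. Intervals not contained in $[0,1]$ cover at most $4\sqrt d\,\delta'$ of $[0,1]$ after dilation. For the other intervals, dilation multiplies the length of the union by at most $\delta'/\delta$, as one sees by dilating its components. Integrating over lines and summing over groups proves \eqref{double}.

By \eqref{tail}, $\rho_{\delta_0}\ge1/2$. So \eqref{double} gives $\rho_\delta\ge\delta/(4d\delta_0)$ for all $\delta\le\delta_0$.

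\medskip\noindent\textbf{3. The cutoff.}
Every point of $\Omega$ is within $C\ell_0$ of a window with side in $[\ell_0,2\ell_0)$. In that window $E\ne P$ by Theorem \ref{forced}, so some boundary passes within $C\ell_0$ of it. Thus $S_\delta(g)$ is empty for $\delta>C\ell_0$.
\end{proof}

\subsection{The Arithmetic Proof: The Lattice Network}

For a power of two $\lambda\ge2$, let $\mathcal D_\lambda$ be the family of hyperplanes
\[
m\cdot y+Lz=i,\qquad m\in\Z^{d-1},\quad |m|_\infty\le\lambda,\quad L\in\{1,2,4,\dots,\lambda\},\quad i\in\Z.
\]
At most $C\lambda^d\log\lambda$ of them meet $\Omega$. We show that this family leaves large gaps, and then that it suffices for approximation.

\begin{theorem}[Rational Gaps]\label{gaps}
Let $\eta=1/(8+8\log_2\lambda)$ and $0<\delta\le\eta/(d\lambda)$. The points of $\Omega$ at distance at least $\delta$ from every member of $\mathcal D_\lambda$ have volume at least $c\min\{1,\eta^d/(\lambda^d\delta)\}$.
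\end{theorem}

\begin{proof}
Put $X=\eta/(d\lambda\delta)\ge1$. Call $y\in[0,1]^{d-1}$ \emph{good} if $|qy-v|_\infty\le\eta/(d\lambda)$ for some integer $1\le q\le X$ and some $v\in\Z^{d-1}$.

Fix a good $y$ with such a $q$. The set of $z\in[0,1]$ satisfying $\operatorname{dist}(qLz,\Z)\ge2\eta$ for every $L\in\{1,2,4,\dots,\lambda\}$ has length at least $1-4\eta(1+\log_2\lambda)=1/2$. Since $qm\cdot y$ is within $\eta$ of an integer, each such $z$ satisfies
\[
\frac{|m\cdot y+Lz-i|}{|(m,L)|}\ge\frac{\eta}{q\sqrt d\,\lambda}\ge\delta
\]
for every member of $\mathcal D_\lambda$. It remains to bound the volume of good $y$ from below.

Let $n=\lfloor X^{1/(d-1)}\rfloor$. By Dirichlet's simultaneous approximation theorem, $[0,1]^{d-1}$ is covered by the cubes with centers $v/q\in[0,1]^{d-1}$ and half-sides $1/(nq)$, where $1\le q\le n^{d-1}\le X$. Vitali's covering lemma gives a disjoint subfamily of total volume at least $3^{1-d}$. Shrink its cubes about their centers by the factor $\min\{1,n\eta/(d\lambda)\}$. At least a fraction $2^{1-d}$ of each shrunken cube lies in $[0,1]^{d-1}$, and those points are good. Their volume is at least $c\min\{1,X(\eta/\lambda)^{d-1}\}$.
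\end{proof}

\begin{theorem}[Lattice Approximation]\label{lattice}
Almost surely, for every sufficiently large power of two $\lambda$, there is a shallow network $g$ with $\|f-g\|\le2\lambda^{-s}\log\lambda$ and weight at most $C\lambda^{d+2}$, all of whose boundaries belong to $\mathcal D_\lambda$ and meet $\Omega$.
\end{theorem}

\begin{proof}
\textbf{1. A frequency grid.}
All bumps $\beta_{j,n}$ are supported in the interior of $B=[-1/2,3/2]^d$. For an odd integer $\nu$, let $L_\nu$ be the power of two with $L_\nu/2<|\nu|\le L_\nu$. Put $t_\nu=\nu/(4L_\nu)$, so that $1/8<|t_\nu|\le1/4$. Let $\Xi$ be the set of frequencies
\[
\xi=t_\nu(m,L_\nu)=(t_\nu m,\nu/4),\qquad \nu\text{ odd},\quad m\in\Z^{d-1},
\]
and put $\omega_\xi=|t_\nu|^{d-1}/2$. The set $\Xi$ is $1/8$-separated and does not contain $0$.

The functions $e(\nu z/4)$ form an orthogonal basis on an interval of length $2$. For fixed $\nu$, the functions $e(t_\nu m\cdot y)$ form one on a cube of side $1/|t_\nu|$ containing the base of $B$. Let $F$ be smooth and supported in the interior of $B$. Expanding first in $z$ and then in $y$ gives the absolutely convergent series
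\begin{equation}\label{expand}
F(x)=\sum_{\xi\in\Xi}\omega_\xi\widehat F(\xi)e(\xi\cdot x),\qquad x\in B.
\end{equation}
The same two orthogonality relations give
\begin{equation}\label{bessel}
\Big\|\sum_\xi b_\xi e(-\xi\cdot x)\Big\|_{L^2(B)}^2\le C\sum_\xi|b_\xi|^2 .
\end{equation}

\medskip\noindent\textbf{2. Replacing waves by neurons.}
Let $n_\xi=\max\{|m|_\infty,L_\nu\}$, which is comparable to $|\xi|$. If $n_\xi>\lambda$, set $I_\xi=0$. Otherwise let $K$ be the largest power of two with $Kn_\xi\le\lambda$. Interpolate $u\mapsto e(t_\nu u)$ linearly between the points of $K^{-1}\Z$, and let $I_\xi(x)$ be the value of the interpolant at $u=m\cdot y+L_\nu z$. Its kinks lie on the hyperplanes $Km\cdot y+KL_\nu z\in\Z$, which belong to $\mathcal D_\lambda$. The interpolation error is at most $C/K^2$, so in both cases
\begin{equation}\label{interp}
|e(\xi\cdot x)-I_\xi(x)|\le C|\xi|^2/\lambda^2 .
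\end{equation}

Let $F=\sum_{2^j\le\lambda}f_j$, so that $\|f-F\|\le C\lambda^{-s}$. On $\Omega$ define
\[
g=\operatorname{Re}\sum_\xi\omega_\xi\widehat F(\xi)I_\xi .
\]
This is a shallow network, and only kinks meeting $\Omega$ need be kept. There are at most $C\lambda^d$ nonzero terms. Each has a bounded coefficient, at most $C\lambda$ kinks in $\Omega$, and gradient at most $C\lambda$. Thus $g$ has weight at most $C\lambda^{d+2}$, and $F-g$ is $C\lambda^{d+1}$-Lipschitz on $\Omega$.

\medskip\noindent\textbf{3. The interpolation errors cancel.}
Fix $x\in\Omega$ and put $b_\xi=\omega_\xi\big(e(\xi\cdot x)-I_\xi(x)\big)$. By \eqref{expand},
\[
F(x)-g(x)=\sum_{2^j\le\lambda}\sum_n\alpha_j\sigma_{j,n}\operatorname{Re}A_{j,n},
\qquad A_{j,n}=\sum_\xi b_\xi\widehat\beta_{j,n}(\xi).
\]
Split the last sum into $\Xi_0=\{|\xi|\le2^j\}$ and $\Xi_d=\{|\xi|>2^j\}$. For $l\in\{0,d\}$, integration by parts gives
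\[
\sum_{\xi\in\Xi_l}b_\xi\widehat\beta_{j,n}(\xi)=\int(\Delta^l\beta_{j,n})\,\psi_l,
\qquad
\psi_l(u)=\sum_{\xi\in\Xi_l}\frac{b_\xi\,e(-\xi\cdot u)}{(-4\pi^2|\xi|^2)^l},
\]
where $\Delta$ is the Laplacian. We have $\|\Delta^l\beta_{j,n}\|_{L^2}^2\le C2^{j(4l-d)}$, and the supports at level $j$ have bounded overlap. Cauchy--Schwarz on each support, followed by \eqref{bessel} and \eqref{interp}, gives
\[
\sum_n|A_{j,n}|^2\le\frac C{\lambda^4}\Big(2^{-jd}\sum_{|\xi|\le2^j}|\xi|^4
+2^{3jd}\sum_{|\xi|>2^j}|\xi|^{4-4d}\Big)\le C\frac{2^{4j}}{\lambda^4}.
\]
Here we used the separation of $\Xi$ and $3d>4$. Since $s\le2$, the variance of $F(x)-g(x)$ is at most
\[
C\lambda^{-4}\sum_{2^j\le\lambda}j^{-4}2^{j(4-2s)}\le C\lambda^{-2s}.
\]
By Hoeffding's inequality, $|F(x)-g(x)|>\lambda^{-s}\log\lambda$ with probability at most $2\exp(-c\log^2\lambda)$. Take a union bound over a $\lambda^{-d-3}$-net of $\Omega$, which has at most $\lambda^C$ points. The resulting probabilities are summable over powers of two. Borel--Cantelli and the Lipschitz bound finish the proof.
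\end{proof}

\begin{proof}[Proof of Theorem \ref{main}(b)]
Let $\lambda$ be the least power of two with $\lambda^s\ge\eps^{-1}\log^2(1/\eps)$, and take $g$ from Theorem \ref{lattice}. It has the stated accuracy, width and weight. Summing the volumes of its slabs gives $\rho_\delta\le C\delta\lambda^d\log\lambda$.

Theorem \ref{gaps} applies throughout the stated range of $\delta$. If $\lambda^d\delta\le\eta^d$, it gives $1-\rho_\delta\ge c$. Otherwise it gives $1-\rho_\delta\ge c\eta^d/(\lambda^d\delta)$, and we use $\rho_\delta\le1$. In both cases the odds are at most $C\delta\lambda^d\log^d\lambda\le\Lambda^CN\delta$.
\end{proof}

\subsection{Quantitative Consequences}

\begin{example}[Power Law Against Exponential Law]
Take $d=2$, $s=1$ and $\delta=\eps^{3/2}$, so that $N\delta=\eps^{-1/2}$. Placing $N$ boundaries independently leaves an expected safe area of at most $\exp(-c\eps^{-1/2})$. The best accurate network with polynomial weight leaves $\eps^{1/2}$, up to logarithmic factors.
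\end{example}

\begin{corollary}[Optimal Distance to a Boundary]
Fix $q\ge1$ and a sufficiently large $A$. Almost surely, as $\eps\to0$, the supremum of
\[
\int_\Omega\operatorname{dist}(x,\text{boundaries of }g)^q\,dx
\]
over shallow networks with $\|f-g\|\le\eps$ and weight at most $\eps^{-A}$ equals $\eps^{(d+q-1)/s}$, up to a power of $\log(1/\eps)$.
\end{corollary}

\begin{proof}
The integral equals $\int_0^\infty q\delta^{q-1}|S_\delta(g)|\,d\delta$. By Theorem \ref{main}(a) and monotonicity, $|S_\delta|\le\min\{1,\Lambda^C/(N\delta)\}$ for every $\delta$, and $S_\delta$ is empty beyond $\Lambda^C\eps^{1/s}$. This gives the upper bound. The integral is also at least $\delta^q|S_\delta|$. For the lower bound, apply Theorem \ref{main}(b) at its largest $\delta$.
\end{proof}

For $q=1$, the optimal mean distance is $1/N$ up to logarithms. This is the scale found in \cite{hr} for $N$ neurons at initialization. Careful design gains at most logarithms in the mean, although it changes the tail completely.

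\section{Coverage of Other Networks}

\subsection{Unrestricted Weights}

The bound on the weight was used only in \eqref{blind}. Without it we can still determine $\rho$ up to logarithms, although we lose the estimate for $1-\rho$ when $\rho$ is near $1$.

\begin{theorem}[Catastrophe Density at Arbitrary Weight]
Almost surely, for all small $\eps$, every shallow network with $\|f-g\|\le\eps$ satisfies $\rho_\delta(g)\ge\min\{1,N\delta\}/\log^C(1/\eps)$ for all $\delta>0$.
\end{theorem}

\begin{proof}
Let $j$ be the largest index with $\alpha_j>2\eps$, and put $\delta_1=2^{-jd}\le\log^C(1/\eps)/N$. By monotonicity and \eqref{double}, it suffices to prove the following. Almost surely, for large $j$, no shallow $g$ has both $\|f-g\|<\alpha_j/2$ and $\rho_{\delta_1}(g)<j^{-3}$. Suppose that $g$ has both properties.

\medskip\noindent\textbf{1. The boundaries lie in few slabs.}
Consider the boundaries meeting $\Omega'=[1/3,2/3]^d$, sorted into $d$ groups by a largest coordinate of the normal. In one group, write them as $H_p$, with $p$ in a bounded region. Take a maximal set $\mathcal F$ of these parameters such that each half-open dyadic cube of side $u\in[\delta_1,1]$ contains at most $u/\delta_1$ members. Call a cube \emph{full} if equality holds. Every parameter in the group lies in a full cube. The maximal full cubes are disjoint, and their sides sum to $\delta_1\#\mathcal F$.

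Within $\Omega$, the $\delta_1$-slab of each $H_p$ has volume at least $c\delta_1$. Two such slabs intersect in volume at most $C\delta_1^2/(\delta_1+|p-p'|)$. For fixed $p$, these intersections sum over $p'\in\mathcal F$ to at most $Cj\delta_1$. Cauchy--Schwarz gives $\rho_{\delta_1}\ge c\delta_1\#\mathcal F/j$, so $\delta_1\#\mathcal F\le Cj^{-2}$.

Associate to a maximal full cube, with side $u$ and corner $(a,b)$, the slab $|z-a\cdot y-b|\le du$. On $\Omega$ outside this slab, the neurons of the cube sum to an affine function plus $\mathbf 1_{z>a\cdot y+b}$ times another affine function. Over all groups, we obtain at most $Cj^{-2}2^{jd}$ slabs, of total volume at most $Cj^{-2}$ in $\Omega$. On the rest of $\Omega'$, the function $g$ lies in a linear space of dimension at most $Cj^{-2}2^{jd}$ determined by the slabs. Each slab has at most $2^{Cj}$ possible choices, so there are at most $2^{C2^{jd}/j}$ such systems of slabs.

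\medskip\noindent\textbf{2. Few slabs cannot reproduce the signs.}
Fix such a system and condition on the levels other than $j$. Since $\beta(0)=1$, we have $\beta_{j,n}\ge3/4$ on a cube of side $c2^{-j}$ about $2^{-j}n$. At least $c2^{jd}$ of these disjoint cubes lie in $\Omega'$ and contain a point $x_n$ outside the slabs. Fix these points in terms of the system alone.

We have $\sigma_{j,n}f_j(x_n)\ge\alpha_j/2$, so $g(x_n)-(f-f_j)(x_n)$ has sign $\sigma_{j,n}$. An arrangement of $m$ hyperplanes in dimension $m'$ has at most $(m+1)^{m'}$ open cells. Our linear space therefore produces at most $2^{C2^{jd}/j}$ sign patterns. Summing over systems, the probability that such a $g$ exists is at most $2^{C2^{jd}/j-c2^{jd}}$. Borel--Cantelli applies.
\end{proof}

\subsection{A Second Hidden Layer}

The odds law is specific to one hidden layer. Input quantization, familiar from \cite{xeq}, shows this.

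\begin{example}[Quantized Inputs]
Let the target be Lipschitz, and let $g_0$ be a shallow network approximating it within $\eps/2$. Take a continuous piecewise-linear staircase $\chi:\R\to[0,1]$ with $|\chi(u)-u|\le c\eps$ on $[0,1]$. Choose it to be locally constant outside $C/\eps$ intervals of length at most $\delta$, with constants depending on the Lipschitz bound. Then $g(x)=g_0(\chi(x_1),\dots,\chi(x_d))$ has two hidden layers, error at most $\eps$, and $\rho_\delta(g)\le C\delta/\eps$.

Now take $s=1$ and $\delta=\eps^\gamma$ with $1<\gamma<d$. The density tends to $1$ for all accurate shallow networks of polynomial weight, whatever their width. With two hidden layers it can tend to $0$.
\end{example}

\section{Broader Implications}

\subsection{What the Density Measures}

Catastrophe here means proximity to an activation boundary, as in Section 5 of \cite{yao}. It marks the inputs at which a single affine formula fails to describe the network on a $\delta$-ball. It does not imply a large change in output, since an accurate network always has $|g(x)-g(x')|\le|f(x)-f(x')|+2\eps$ on $\Omega$. Our theorem limits methods that rely on local linearity. It does not support the wider claims of \cite{yao} about alignment.

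\subsection{Future Directions}

Theorem \ref{main}(a) is in particular a worst-case lower bound over a ball of $C^s$. Part (b), however, uses the random signs to cancel interpolation errors, and we do not know whether it holds for every target in that ball. We also leave open whether \eqref{tail} holds with no bound on the weight, and what the correct logarithmic factors are.

\section{Conclusion: A Power Law for Safe Inputs}

For a generic target and one hidden layer with polynomial weight, accuracy alone determines the best achievable catastrophe density, up to logarithmic factors in the odds. Those odds are $N\delta$, where $N$ is the number of neurons the accuracy requires. Additional width does not improve them. Once $N\delta$ is large, almost every input is catastrophic, yet a network of nearly minimal width still keeps a safe volume of about $1/(N\delta)$.

\end{document}
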